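# Tight Bounds on the Data Access Needed to Unlearn Graph Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Chien and Milenkovic unlearn a node from a Graph Scattering Transform (GST) classifier by recomputing the embedding of the affected $g$-node graph. They call the resulting $O(g^2)$ cost order-optimal because one graph convolution costs as much. We determine, up to polylogarithmic factors and without complexity assumptions, how much stored data a removal request needs. We work in the ticket model, in which each request unlocks a string prepared during training, and we allow polylogarithmically many requests.

For geometric wavelets, at least three layers and training noise $\alpha$, certified node removal takes $\widetilde\Theta(\min\{g^2,\alpha^{-2}\})$ bits per request. Certified feature removal takes $\widetilde\Theta(\min\{g^2,1+(g\alpha)^{-2}\})$ bits. At the noise levels that Pan et al.'s worst-case bounds prescribe for $n$ training graphs, both become $\widetilde\Theta(\min\{n,g\}^2)$. In this model, therefore, the quadratic cost is unavoidable when $n\ge g$ and can be reduced when training data are scarce.

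## 1 Introduction

Removing a node from a graph classifier involves two steps: updating the embedding of the graph that contained the node, and updating the classifier. Pan, Chien and Milenkovic [1] made the second step cheap by combining a GST with a Newton update. The first step remains expensive. In Section 5 of [1] they reduce its cost to about $g^2$ operations and argue that this is optimal, since multiplying a signal by the graph shift takes that long.

That argument does not give a lower bound. A request names one node of a graph that was available during training, so much of the answer might be prepared in advance. For example, with two layers a feature can be removed in $O(g)$ time by subtracting a stored column of each wavelet matrix. Certified removal also tolerates some error, so the embedding need not be recomputed exactly.

**Our contributions.** We determine how far preparation and approximation can reduce the data that a request must access.

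1. We construct unweighted graphs in which $O(\log g)$ nodes act as address bits. The three-layer embeddings obtained by removing subsets of these nodes reveal $\widetilde\Omega(g^2)$ bits about edges elsewhere in the graph.
2. We show that this information survives the noise of certified removal. The resulting lower bound holds for constant regularization, any fixed $\epsilon$, any fixed $\delta<1/2$, and the wavelets used in the experiments of [1].
3. We give a matching mechanism for every constant depth and every bank of polynomial wavelets.

The lower bound also limits the running time of procedures with fixed memory access patterns, such as dense recomputation. It is not a time bound for arbitrary adaptive algorithms (see Section 5).

## 2 Related Works

**Graph unlearning.** Certified removal was introduced in [2], and extended to node classification in [3] and to GST classifiers in [1]. Later work includes certified removal with approximate propagation [4] and exact updates of closed-form node classifiers [5]. These results are upper bounds. We know of no earlier lower bound for the GST update.

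**Memory for unlearning.** The ticket model is due to Ghazi et al. [6]. Space lower bounds for unlearning labelled examples appear in [7]. Our passage from tickets to memory accesses uses the encoding method for non-adaptive data structures [8]. Time bounds for general dynamic algorithms usually rest on fine-grained hypotheses [9], some of which were recently refuted [10]. We use no such hypothesis.

**Sketching.** The closest technical work is that of Li, Wang and Woodruff [11]. They show that estimating $\|\mathbf A\mathbf x\|_1$ to relative error $\eta$ takes $\widetilde\Omega(\eta^{-2})$ bits, using the spectrum of $|\langle p,q\rangle|$ on the hypercube. We borrow this spectral idea.

With $g$ rows and logarithmically many columns, their setting holds only $\widetilde O(g)$ bits. To reach $g^2$ bits on $g$ nodes, we make two scattering layers address the rows and columns of a hidden matrix, using only the prescribed wavelet.

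Our upper bound adapts multilevel Monte Carlo [12], its nested form [13], and geometric subsampling [14].

## 3 Preliminaries

Each of the $n$ training graphs is simple and undirected and has $g$ nodes. Its features $\mathbf x\in[-1,1]^g$ have $O(\log g)$ bits each. The wavelets, the depth $L$, the regularizer $\lambda>0$, and the parameters $\epsilon>0$ and $0<\delta<1/2$ are constants. Tildes hide powers of $\log g$. The letter $c$ denotes small positive constants.

**Graph embedding via GST.** Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. Put $\mathbf S=\mathbf A\mathbf D^{-1}$, with zero columns at isolated nodes. The wavelets are $\mathbf H_j=h_j(\mathbf S)$, where the $h_j$ are rational polynomials. For index sequences $\pi$ of length at most $L-1$, define
$$\Phi_\emptyset=\mathbf x,\qquad \Phi_{(\pi,j)}=|\mathbf H_j\Phi_\pi|,\qquad z_\pi=\tfrac1g\mathbf 1^T\Phi_\pi .$$
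The embedding is $\mathbf z=(z_\pi)\in\mathbb R^d$. Since $\|\mathbf S\|_{1\to1}\le1$, we have $\|\mathbf z\|\le F$ for a constant $F$.

The geometric wavelets [15] used in [1] include the kernels
$$h_j(t)=\Big(\frac{1+t}2\Big)^{2^{j-1}}-\Big(\frac{1+t}2\Big)^{2^j},\qquad j\ge1.$$

**Removal requests.** Feature removal sets a node's feature to zero. Node removal also deletes its edges, after which $\mathbf S$ is recomputed. The divisor $g$ is kept. To treat both types together, put
$$\mu=1\ \text{ for node removal},\qquad \mu=1/g\ \text{ for feature removal}.$$

**Certified approximate removal.** For $\mathcal D=\{(\mathbf z_i,y_i)\}_{i\le n}$ and the logistic loss $\ell$, let
$$\mathcal L(\mathbf w,\mathcal D)=\sum_{i=1}^n\ell(\mathbf w^T\mathbf z_i,y_i)+\frac{\lambda n}2\|\mathbf w\|^2 .$$
The learner $\mathcal A(\mathcal D)$ of [1] minimizes $\mathcal L+\mathbf b^T\mathbf w$, where $\mathbf b\sim\mathcal N(0,\alpha^2\mathbf I)$.

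Let $\mathcal D'$ be the dataset after removal. A mechanism with output $\mathbf w'$ is *$(\epsilon,\delta)$-certified* if, for every training set, every allowed set of requests and every event $E$,
$$\mathbb P(\mathbf w'\in E)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta,$$
and the same holds with $\mathbf w'$ and $\mathcal A(\mathcal D')$ exchanged.

**Tickets.** During training, every node is assigned a bit string, called its *ticket*. It may depend arbitrarily on all the training graphs. To serve a set $T$ of requests, the mechanism receives:

- the set $T$ and the tickets of its members;
- the original embeddings, the labels and the trained model, exactly;
- any shared random coins.

Computation is unrestricted. The *size* of a mechanism is one plus its maximum ticket length. A central summary needs no separate treatment, since it can be copied into every ticket. Recomputing the embedding corresponds to putting the whole graph in each ticket, which gives size $O(g^2)$.

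## 4 The Cost of Unlearning Graph Classifiers

The lower bounds need the following condition. The upper bounds do not.

**Assumption 4.1.** We have $L\ge3$, and some kernel $h=h_j=\sum_{r=0}^Kc_rt^r$ has degree $K\ge2$ and coefficients of both signs.

Every kernel of degree at least two with $h(1)=0$ qualifies. This includes all the geometric kernels above.

**Theorem 4.2.** *Let Assumption 4.1 hold, let $0<\alpha\le1$, and let $4\log_2g\le m\le(\log g)^{O(1)}$. The smallest size of an $(\epsilon,\delta)$-certified mechanism for sets of at most $m$ requests is*
$$\widetilde\Theta\Big(\min\Big\{g^2,\ 1+\frac{\mu^2}{\alpha^2}\Big\}\Big).$$

In [1], the noise is proportional to a bound on the gradient residual. For $m$ requests, Corollaries 4.5 and 4.6 of [1] give bounds of order $m^2/(ng)$ for features and $m^2/n$ for nodes. Their proofs use the frame constant only to bound the embedding by $F$, and its change under one feature removal by $F/\sqrt g$. Both estimates hold here with constant $F$. The prescribed noise is thus $\alpha=\Theta(m^2\mu/n)$.

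**Corollary 4.3.** *In the setting of Theorem 4.2, if $\alpha=\Theta(m^2\mu/n)$, then the optimal size is $\widetilde\Theta(\min\{n,g\}^2)$ for both types of request.*

The lower bound comes from the following family of examples. Let $k$ be a multiple of four and let $N=2^k$. Define two matrices indexed by $\{\pm1\}^k$:
$$\mathbf U_{sp}=\mathbb 1[\langle s,p\rangle=0],\qquad \mathbf V_{qs'}=|\langle q,s'\rangle| .$$
Call $\mathbf M\in\{0,1\}^{N\times N}$ *balanced* if all its row and column sums equal $N/2$.

**Theorem 4.4.** *Let Assumption 4.1 hold and fix a request type. Suppose that $k$ exceeds a suitable constant and $N\le cg/k$. There are $g$-node graphs $\mathcal G_{\mathbf M}$, one for each balanced $\mathbf M$, that all have the same features and the same embedding. There are also $8k$ fixed nodes and subsets $T(s,s')$ of them, each of size $4k$, such that after removing $T(s,s')$,*
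$$z'_{(j,j)}=z_0(s,s')-a\,(\mathbf U\mathbf M\mathbf V)_{ss'},\qquad a\ge\frac{c\mu}{k^3N^2}.\tag{1}$$
*The quantities $z_0$, $a$ and $z'_\emptyset$ do not depend on $\mathbf M$, and $z'_\emptyset\ge1/2$.*

The proof is in Appendix A. The first absolute value produces $\mathbf V$, a bipartite subgraph applies $\mathbf M$, and the second absolute value produces $\mathbf U$. Both $\mathbf U$ and $\mathbf V$ have many eigenvalues of magnitude $\widetilde\Omega(\sqrt N)$, which makes the encoding resistant to error.

**Theorem 4.5.** *Let Assumption 4.1 hold and fix $p_0>1/2$. Suppose that, for each graph and each set of at most $4\log_2g$ requests, a ticket scheme estimates the new embedding within $\eta$ with probability at least $p_0$. Then its size is*
$$\Omega\Big(\min\Big\{\frac{g^2}{\log^5g},\ \frac{\mu^2}{\eta^2\log^{13}g}\Big\}\Big).$$

The exponent of $1/\eta$ cannot be increased at any constant depth.

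**Theorem 4.6.** *Let $2\le m\le g$ and $g^{-O(1)}\le\eta,\zeta<1$. There is a ticket scheme of size*
$$O(1)+\Big(\frac{m\log g}{\zeta}\Big)^{O(1)}\frac{\mu^2}{\eta^2}$$
*that, for each set of at most $m$ requests, estimates the new embedding within $\eta$ with probability at least $1-\zeta$. Tickets are prepared in polynomial time and decoded in time nearly linear in their length.*

These two theorems are proved in Appendices B and C.

**Algorithmic details.** The mechanism that attains Theorem 4.2 has three steps.

1. During training, prepare the tickets of Theorem 4.6 with $\eta=c\alpha/m$ and $\zeta=\delta/(2m)$. If $\alpha<\mu/g$, store the graph instead.
2. Given the requests, estimate each affected embedding from the tickets.
3. Refit the linear classifier on the updated embeddings with fresh noise.

Appendix D certifies this mechanism. It also recovers an embedding estimate from the output of any certified mechanism, which completes the proof of Theorem 4.2.

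## 5 Discussion

**Consequences for running time.** Consider a procedure that serves requests one at a time, with $O(\log g)$-bit memory cells and addresses. Suppose each request is confined to a set of at most $t$ cells. This set may depend on the training data, the coins, the requested node and its position in the sequence, but not on which nodes were requested earlier. Dense recomputation from stored matrices has this form.

Give each node the addresses and initial contents of its cell sets for the first $m$ positions. The procedure can be simulated from these tickets, which have size $O(mt\log g)$. In the setting of Corollary 4.3, it follows that $t=\widetilde\Omega(\min\{n,g\}^2)$. When $n\ge g$, this proves the optimality claim of [1] for such procedures, up to logarithmic factors.

**The role of depth.** For feature removal with $L=2$, the ticket of $v$ can consist of $x_v$ and the vectors $\mathbf H_j\mathbf x$ and $\mathbf H_j\mathbf e_v$. This takes $\widetilde O(g)$ bits at any inverse-polynomial accuracy. For the linear GST of [1], it suffices to store the contribution of $v$ to the embedding, in $O(\log g)$ bits. The quadratic cost of feature removal therefore first appears with the second absolute value.

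**Scope.** We do not prove a time bound for procedures whose accesses adapt freely to earlier requests. The bounds match for polylogarithmically many requests, and the best dependence on larger $m$ remains open. As in [1], certification concerns the released model and not the stored auxiliary data.

## 6 Conclusion

At the noise levels of [1], certified removal from a GST classifier with at least three layers takes $\widetilde\Theta(\min\{n,g\}^2)$ ticket bits per request. Reading the whole affected graph is essentially optimal once there are as many training graphs as nodes per graph. With fewer training graphs, sketches of size $\widetilde O(n^2)$ suffice and are necessary.

## A Proof of Theorem 4.4

Replacing $h$ by $-h$ does not change the embedding, so assume $c_K>0$. Fix $r<K$ with $c_r<0$, and write $\mathbf H=h(\mathbf S)$. The entry $\mathbf H_{uv}$ vanishes when $u$ and $v$ are at distance greater than $K$. At distance exactly $K$ it equals $c_K(\mathbf S^K)_{uv}$.

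**The graph.** Let each of two index sets $P$ and $Q$ consist of $R$ copies of $\{\pm1\}^k$, and put $\rho=NR$. Let $\xi$ be a power of two in $[1/(16k),1/(8k)]$. Let $\kappa$ be a large constant integer.

- *Level 1.* Each side, $P$ and $Q$, has $4k$ *hubs* $(i,\sigma,\omega)$, where $i\in[k]$ and $\sigma,\omega\in\{\pm1\}$.
- *Level 0.* Each hub has $\rho$ pendant *leaves*. Their feature is $\omega$ on side $P$ and $\xi\omega$ on side $Q$.
- *Levels $2$ to $2K-1$.* Each $u\in P\sqcup Q$ has a path $u(2),\dots,u(2K-1)$. The node $u(2)$ is joined to the $2k$ hubs $(i,u_i,\pm1)$ on its side.
- *Level $2K$.* Each $p\in P$ has a *gate*. It is joined to $p(2K-1)$, and to $q(2K-1)$ for every $q$ in the corresponding copy with $\mathbf M_{pq}=1$.
- *Funnels.* For each copy, let $Y_0$ be its $N$ gates. Add sets $Y_1,\dots,Y_{2K}$ with $|Y_i|=\kappa^iN$, and join consecutive sets completely.

The features on $Y_K,\dots,Y_{2K}$ are chosen below. All other unspecified features are zero.

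The construction uses $O(k\rho)$ nodes. Choose $R$ so that $\rho=\Theta(g/k)$ and at most $g/4$ nodes are used. Fill the graph with isolated nodes of feature $1$, which ensures $z'_\emptyset\ge1/2$. Since $\mathbf M$ is balanced, no degree depends on $\mathbf M$.

**The requests.** On side $P$, select the hubs with $\omega\ne\sigma s_i$. On side $Q$, select those with $\omega\ne\sigma s'_i$.

- For node removal, $T(s,s')$ consists of the selected hubs. Put $\nu=\rho$.
- For feature removal, mark one leaf of each hub in advance. Then $T(s,s')$ consists of the marked leaves of the selected hubs. Put $\nu=1$.

After removal, the leaf features at distance two from $p(2)$ sum to $\nu\langle p,s\rangle$. Those at distance two from $q(2)$ sum to $\nu\xi\langle q,s'\rangle$. Every remaining hub has degree $3\rho/2$. All level-2 nodes have the same degree $d_2\in\{k+1,2k+1\}$.

The next three steps concern the graph after removal.

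**The leaf signal.** Let $\mathbf x^{\rm leaf}$ be the restriction of the features to the leaves. The vector $\mathbf H\mathbf x^{\rm leaf}$ is supported on levels at most $K$ and does not depend on $\mathbf M$. A walk of length at most $K$ from these levels can reach a gate only on its last step. Hence $\mathbf H|\mathbf H\mathbf x^{\rm leaf}|$ depends on $\mathbf M$ only at the gates.

At a gate, only walks that rise one level at every step contribute. Multiplying inverse degrees along these walks gives, at the gate of $p$, the value
$$\gamma|\langle p,s\rangle|+\frac{4\gamma\xi}{N+2}\sum_{q\in\{\pm1\}^k}\mathbf M_{pq}|\langle q,s'\rangle|,\tag{2}$$
where
$$\gamma=c_K^2\,\nu\cdot\frac2{3\rho}\cdot\frac1{d_2}\cdot2^{-(2K-3)}=\Theta\Big(\frac{\nu}{\rho k}\Big).$$
The second term of (2) lies in $[0,\gamma/4]$.

**The funnel signal.** We now create a negative offset at the gates. On non-isolated nodes, $\mathbf H=\mathbf D\,h(\mathbf W)\mathbf D^{-1}$, where $\mathbf W=\mathbf D^{-1}\mathbf A$ is the random-walk matrix. From $Y_i$ with $0\le i<2K$, the walk moves to $Y_{i+1}$ with probability at least $1-1/\kappa$.

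Let $\varphi$ equal $\varphi_i$ on every copy of $Y_{K+i}$, for $0\le i\le K$, and vanish elsewhere. Then $h(\mathbf W)\varphi$ vanishes outside the funnels. On $Y_i$ with $i\le K$, it is a linear combination of $\varphi_0,\dots,\varphi_i$, with bounded coefficients that do not depend on $\mathbf M$. The coefficient of $\varphi_i$ is at least $c_K(1-K/\kappa)\ge c_K/2$.

Solving this triangular system gives $\varphi_i=O(1)$ such that $h(\mathbf W)\varphi$ equals $\mathbb 1[i=r]$ on $Y_i$ for all $i\le K$. A walk from a gate makes $K$ consecutive outward steps with probability at least $1-K/\kappa$. At every gate we therefore have
$$h(\mathbf W)|h(\mathbf W)\varphi|\le c_r+\frac K\kappa\sum_i|c_i|\le\frac{c_r}2 .$$

All funnel degrees are $\Theta(N)$. Thus the features $c\,\mathbf D\varphi/N$ lie in $[-1,1]$ and produce a gate value below a negative constant. Since $\gamma=O(1/k)$, we may scale them down and round them, layer by layer, to $O(\log g)$ bits. This gives features $\mathbf x^{\rm fun}$ for which $\mathbf H|\mathbf H\mathbf x^{\rm fun}|$ equals $-\beta$ at every gate, where $\gamma/2\le\beta\le\gamma$.

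Group the path nodes by side and level, and the funnel nodes by layer. Because $\mathbf M$ is balanced, a node's degree and its number of neighbours in each group depend only on its own group. Walks of length at most $K$ from the funnels stay within these groups. Hence the whole vector $\mathbf H|\mathbf H\mathbf x^{\rm fun}|$ is independent of $\mathbf M$.

**Combining the signals.** The vectors $\mathbf H\mathbf x^{\rm leaf}$ and $\mathbf H\mathbf x^{\rm fun}$ have disjoint supports, so their contributions to $\mathbf H|\mathbf H\mathbf x|$ add. The isolated nodes contribute a term independent of $\mathbf M$.

The value at the gate of $p$ is (2) minus $\beta$. Since $\langle p,s\rangle$ is even, this value is negative when $\langle p,s\rangle=0$ and positive otherwise. Taking its absolute value multiplies it by $1-2\mathbf U_{sp}$.

Now sum over all nodes and divide by $g$. The part coming from the term $1$ is independent of $\mathbf M$, because the column sums of $\mathbf M$ are fixed. We obtain (1) with
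$$a=\frac{8R\gamma\xi}{g(N+2)}=\Theta\Big(\frac{\nu}{gk^2N^2}\Big)\ge\frac{c\mu}{k^3N^2}.$$

**The original embedding.** In the graph before removal, also group the hubs and the leaves by side and by $\omega$. The features are constant on all groups, and the neighbour counts between groups are independent of $\mathbf M$. By induction, every $\Phi_\pi$ is constant on groups and independent of $\mathbf M$. ∎

## B Proof of Theorem 4.5

We use the following case of [16, Corollary 2.4]. If $\Pi$ is an orthogonal projection of rank $d_0$ and $\mathbf B$ is a uniformly random sign vector, then for every $\mathbf y$,
$$\mathbb P\big(\|\Pi\mathbf B-\mathbf y\|<\tfrac12\sqrt{d_0}\big)\le2e^{-cd_0}.\tag{3}$$

Let $k=4e$ be the largest multiple of four such that
$$N=2^k\le c\min\Big\{\frac g{\log g},\ \frac\mu{\eta\log^5g}\Big\}.\tag{4}$$
If no such $k$ exceeds a suitable constant, the theorem is trivial. In the eigenvalue calculation below, $e$ denotes the integer $k/4$.

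**Eigenvalues.** The characters $\chi_I(p)=\prod_{i\in I}p_i$ diagonalize both $\mathbf U$ and $\mathbf V$. Let $w(p)$ be the number of entries of $p$ equal to $-1$. For $|I|=k/2$,
$$\sum_p\chi_I(p)\,t^{w(p)}=(1-t^2)^{2e}.$$
The eigenvalue of $\mathbf U$ on $\chi_I$ is the coefficient of $t^{2e}$. Its magnitude is $\binom{2e}e\ge\sqrt{N/k}$.

The eigenvalue of $\mathbf V$ is $4\sum_i(-1)^i\binom{2e}i|e-i|$. The second difference of $|t|$ on the integers equals $2$ at zero and vanishes elsewhere. This eigenvalue therefore has magnitude $8\binom{2e-2}{e-1}\ge\sqrt{N/k}$.

**The hard family.** Let $\mathbf B$ be a sign matrix indexed by $\{\pm1\}^{k-1}$, and set
$$\mathbf M_{pq}=\tfrac12\big(1+p_kq_k\mathbf B_{\bar p\bar q}\big),$$
where the bar drops the last coordinate. This matrix is balanced.

The map $\mathbf B-\mathbf B'\mapsto\mathbf M-\mathbf M'$ preserves the Frobenius norm and adds the index $k$ to both characters. Let $\Pi$ project onto the span of the matrices $\chi_I\chi_{I'}^T$ with $I,I'\subseteq[k-1]$ and $|I|=|I'|=k/2-1$. Its rank is
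$$d_0=\binom{k-1}{k/2-1}^2\ge\frac{N^2}{8k}.$$
The eigenvalue bounds give
$$\|\mathbf U(\mathbf M-\mathbf M')\mathbf V\|_F\ge\frac Nk\,\|\Pi(\mathbf B-\mathbf B')\|_F .$$

Suppose that each of the $N^2$ values (1) differs by at most $2\eta$ between $\mathbf B$ and $\mathbf B'$. Then the left side is at most $2\eta N/a$. By (1) and (4),
$$\|\Pi(\mathbf B-\mathbf B')\|_F\le\frac{2\eta k}a<\frac12\sqrt{d_0}.\tag{5}$$

**Counting.** Let the scheme have size $\tau$. Run $O(k)$ independent copies and take medians. With probability at least $1/2$, all $N^2$ values (1) are then estimated within $\eta$. Fix the coins so that this holds for at least half of all matrices $\mathbf B$.

The original embedding does not depend on $\mathbf B$. The estimates are therefore determined by the tickets of $8k$ nodes in $O(k)$ copies, which amount to $O(k^2\tau)$ bits.

Some value of these bits is shared by a set of successful matrices of density $2^{-O(k^2\tau)}$. Any two matrices in this set satisfy (5). By (3), its density is at most $2\exp(-cd_0)$. Hence $\tau=\Omega(N^2/k^3)$, and the choice of $N$ gives the theorem. ∎

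## C Proof of Theorem 4.6

A *formula* is a rooted tree of constant height and polynomial fan-out whose vertices compute functions of $T$.

- A leaf $a$ computes $f_a(T)=\sum_{v\in T}X_{av}$, for fixed numbers $X_{av}$.
- An internal vertex $a$ computes $f_a=\sum_b\psi_b(f_b)$, summed over its children. Each $\psi_b$ is 1-Lipschitz and has $\psi_b(0)=0$.

Let $w_v(a)$ be the sum of $|X_{a'v}|$ over the leaves $a'$ in the subtree of $a$. Put $w_T(a)=\sum_{v\in T}w_v(a)$.

**Lemma C.1.** *There is $\Lambda=O(\log g)$ with the following property. For a vertex $a$ of height at most $i$ and any $\theta>0$, one can assign random lists of records to the graph nodes so that:*

1. *node $v$ receives at most $\Lambda^iw_v(a)/\theta$ records in expectation;*
2. *for each $T$, the records of $T$ determine an estimate $\hat f_a$ with $\mathbb E(\hat f_a-f_a(T))^2\le\Lambda^i\theta\,w_T(a)$;*
3. *$\hat f_a=0$ if $T$ has no records.*

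*Proof.* Choose $R=O(\log g)$ so that $2^R$ bounds the fan-out, and put $\Lambda=6R+2$.

At a leaf, round each $X_{av}$ independently and without bias to an adjacent multiple of $\theta$. Record the result if it is nonzero, and estimate $f_a$ by summing the records. A record appears with probability at most $|X_{av}|/\theta$. The rounding variance is at most $\theta|X_{av}|$.

At an internal vertex, apply the induction hypothesis independently to each child $b$ with each parameter $2^{-l}\theta$, for $0\le l\le R$. Let $Y_{bl}$ be $\psi_b$ applied to the resulting estimate. For $1\le l\le R$, draw independent bits $I_{bl}$ with mean $2^{-l}$. Define
$$\hat f_a=\sum_b\Big[Y_{b0}+\sum_{l=1}^R2^lI_{bl}\,(Y_{bl}-Y_{b,l-1})\Big].\tag{6}$$

Keep the records for $(b,l)$ only if $l=0$, $I_{bl}=1$ or $I_{b,l+1}=1$. This has probability at most $2^{1-l}$. Tag each kept record with $b$, $l$, these bits and $\psi_b$. Terms without records vanish, so (6) can be evaluated from the kept records, and claim 3 holds.

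The expected number of records of $v$ is at most
$$\sum_b\sum_{l=0}^R2^{1-l}\,\frac{\Lambda^{i-1}w_v(b)}{2^{-l}\theta}=2(R+1)\frac{\Lambda^{i-1}w_v(a)}\theta .$$
This proves claim 1.

For claim 2, put $E_b=\Lambda^{i-1}\theta w_T(b)$. Since $\psi_b$ is 1-Lipschitz,
$$\mathbb E\big(Y_{bl}-\psi_b(f_b)\big)^2\le2^{-l}E_b .$$
Conditional on the $Y$'s, the bracket for $b$ in (6) has mean $Y_{bR}$ and variance at most $\sum_l2^l(Y_{bl}-Y_{b,l-1})^2$. Its unconditional variance is therefore at most $(6R+1)E_b$. Its bias is at most $\sqrt{2^{-R}E_b}$.

The brackets are independent. By Cauchy–Schwarz, their total squared bias is at most $\sum_bE_b$. The mean squared error is thus at most $\Lambda\sum_bE_b$, as required. ∎

**Writing the GST as a formula.** Say that a vector $\mathbf y(T)$ has *mass* at most $w$ if the coordinates of $\mathbf y(T)-\mathbf y(\emptyset)$ are computed, for $|T|\le m$, by formulas whose weights $w_v$ sum to at most $w$ for every $v$.

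A formula can be scaled by $t>0$: multiply its leaves by $t$ and replace each $\psi(\cdot)$ by $t\psi(\cdot/t)$. Signs are handled by the function $\psi(u)=-u$. Copying subtrees as needed gives three rules:

- adding two vectors adds their masses;
- a fixed matrix multiplies the mass by at most its $\ell_1\to\ell_1$ norm;
- coordinatewise 1-Lipschitz maps do not increase the mass.

The feature vector has mass at most $1$. For feature removal the wavelets are fixed, so every $\Phi_\pi$ has mass $O(1)$. Hence $\mathbf z$ has mass $O(1/g)$.

For node removal, let $d_b$ be the original degree of node $b$, and let $j_b=\sum_{v\in T}\mathbf A_{bv}$. All signals vanish on $T$. On such signals the new shift acts as $\mathbf P_T\mathbf S\mathbf R_T$, where $\mathbf P_T$ and $\mathbf R_T$ are diagonal with
$$(\mathbf P_T)_{bb}=\mathbb 1[b\notin T],\qquad(\mathbf R_T)_{bb}=\frac{d_b}{\max\{1,d_b-j_b\}}\le m+1 .$$
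Consequently, every intermediate signal has a positive envelope $\mathbf o$, independent of $T$, with $|\mathbf y(T)|\le\mathbf o$ and $\|\mathbf o\|_1\le g\,m^{O(1)}$.

Each diagonal entry of $\mathbf P_T$ or $\mathbf R_T/(m+1)$ is a $[0,1]$-valued function of an integer count, to which each member of $T$ contributes $0$ or $1$. Interpolate this function linearly and extend it by constants outside $[0,m]$. It is then 1-Lipschitz. Let $u_b$ be the diagonal entry multiplied by $o_b$. The vector $\mathbf u$ has mass at most $\|\mathbf o\|_1$.

Multiplying $y_b$ by the diagonal entry gives
$$\frac{y_bu_b}{o_b}=q_b(y_b+u_b)-q_b(y_b-u_b),\qquad q_b(t)=\min\Big\{\frac{t^2}{4o_b},\,o_b\Big\}.$$
Each $q_b$ is 1-Lipschitz. This operation therefore turns mass $w$ into mass at most $2w+2\|\mathbf o\|_1$. There are constantly many operations, so $\mathbf z$ has mass $m^{O(1)}$.

**Ticket size.** In both cases $\mathbf z$ has mass at most $w=\mu\,m^{O(1)}$.

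Each function $\psi$ above is specified by constantly many parameters of polynomial magnitude: a shift, a scale and possibly a degree. Changing a shift or a scale by $t$ changes the function uniformly by $O(mt)$. The formulas have polynomial size. Rounding these parameters to sufficiently many $O(\log g)$ bits therefore changes the output by at most $\eta/2$.

Let $i$ bound the height. Apply Lemma C.1 to each of the $d$ coordinates with $\theta=c\,\zeta\eta^2/(\Lambda^imw)$, and add the estimates to the original embedding. By Markov's inequality, the error exceeds $\eta$ with probability at most $\zeta/2$.

Each record has $O(\log g)$ bits. The expected ticket length is thus at most $(m\log g/\zeta)^{O(1)}\mu^2/\eta^2$. Discard any ticket longer than $2m/\zeta$ times this bound. This affects a given $T$ with probability at most $\zeta/2$.

Preparation takes polynomial time because the recursion has constant depth. Decoding sorts the records by their tags and evaluates (6). ∎

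## D Proof of Theorem 4.2

**Lower bound.** We may assume that $\alpha$ is below a small constant, since otherwise the claim is trivial. Let the $n$-th training graph be $\mathcal G_{\mathbf M}$, and fix the other graphs arbitrarily. By Theorem 4.4, the original embeddings and the trained model carry no information about $\mathbf M$.

A retrained model satisfies $\nabla\mathcal L(\mathbf w,\mathcal D')=-\mathbf b$. The output of a certified mechanism therefore satisfies
$$\mathbb P\big(\|\nabla\mathcal L(\mathbf w',\mathcal D')\|>t\alpha\big)\le e^\epsilon d/t^2+\delta .$$
Choose a constant $t$ that makes the right side smaller than $1/2$.

Outside this event, $\|\mathbf w'\|\le F/\lambda+t\alpha/(\lambda n)=O(1)$. The logistic derivative $\ell'(\mathbf w'^T\mathbf z'_n,y_n)$ is then bounded away from zero. The vector
$$\mathbf u=-\lambda n\mathbf w'-\sum_{i<n}\ell'(\mathbf w'^T\mathbf z_i,y_i)\,\mathbf z_i$$
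can be computed from the output. It lies within $t\alpha$ of $\ell'(\mathbf w'^T\mathbf z'_n,y_n)\,\mathbf z'_n$.

The coordinate $z'_\emptyset\ge1/2$ of $\mathbf z'_n$ is known. Hence $z'_\emptyset\,\mathbf u/u_\emptyset$ estimates $\mathbf z'_n$ within $O(\alpha)$. Appendix B uses only the graphs $\mathcal G_{\mathbf M}$ and the sets $T(s,s')$, so its bound applies with $\eta=O(\alpha)$.

**Upper bound.** If $\alpha<\mu/g$, store the graph and retrain exactly. Otherwise use the mechanism of Section 4, whose size is $\widetilde O(1+\mu^2/\alpha^2)$.

With probability at least $1-\delta/2$, the embedding errors sum to at most $c\alpha$. Fix estimates with this property. Let $\mathcal L$ and $\hat{\mathcal L}$ be the objectives with the true and the estimated embeddings.

We compare densities as in [17]. By strong convexity, $\nabla\mathcal L$ is a smooth bijection of $\mathbb R^d$. The retrained model therefore has density
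$$(2\pi\alpha^2)^{-d/2}\exp\Big(-\frac{\|\nabla\mathcal L(\mathbf w)\|^2}{2\alpha^2}\Big)\det\nabla^2\mathcal L(\mathbf w).$$
The mechanism's output has the same density with $\hat{\mathcal L}$ in place of $\mathcal L$.

Let $t=\sqrt{2d/\delta}$, and let $E$ be the set on which at least one of the two gradients has norm at most $t\alpha$. Both distributions give $E$ probability at least $1-\delta/2$.

On $E$ we have $\|\mathbf w\|=O(1)$. The two gradients then differ by $O(c\alpha)$, and so do the two Hessians. Both Hessians are at least $\lambda\mathbf I$. The logarithm of the density ratio on $E$ is therefore $O(c)$ in absolute value, which is at most $\epsilon$ for small enough $c$.

This gives $(\epsilon,\delta/2)$-closeness whenever the estimates are accurate. Adding their failure probability $\delta/2$ gives $(\epsilon,\delta)$-certified removal. ∎
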